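# Reasoning about Preference with Mixed Quantifiers in Infinite Concurrent Games: Undecidability and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guelev's extension of $\mathrm{CTL}^*$ by preference compares all the plays with one property to all the plays with another, under a strict partial order on plays. Comparisons which mix *all* and *some* can be eliminated when a finite system of $\mathrm{LTL}$-definable objectives is given. We study satisfiability when no such system is given. Adding the non-strict $\forall\exists$ comparison alone, or any one of three pairs of strict mixed comparisons, makes satisfiability undecidable, already for one player. On finite concurrent game models with finitely many objectives, validity is then not recursively enumerable, and the number of objectives that a formula needs has no computable bound. With arbitrary orders, satisfiability is $\Sigma^1_1$-hard, on finite models and on arbitrary ones. If models may have infinitely many states and actions, the three pairs are the exact limit for strict comparisons: every set of the four strict mixed comparisons which avoids them gives a decidable logic.

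**keywords:** preference, concurrent multiplayer games, ordered objectives, branching time, undecidability.

## Introduction

In the extension of $\mathrm{CTL}^*$ from [Gue20], $\psi_1<_i\psi_2$ says that player $i$ ranks every $\psi_1$-continuation of the current history below every $\psi_2$-continuation. A companion operator says that no such pair is so ranked. That work proposes two axiomatisations relative to $\mathrm{CTL}^*$, one for a given finite system of objectives and one for preferences which are not given in advance, and announces that decidability is preserved. It also points out that $<_i$ belongs to a family of operators from preference logic [vW63, vBvOR05], whose members differ in their quantifiers and in strictness.

The members with mixed quantifiers are natural in games. To say that every outcome of one course of action is improved by some outcome of another takes the pattern $\forall\exists$, and the formulas for Nash and secure equilibria in [Gue25] use $\exists\forall$. It is shown in [Gue25] that the mixed operators can be eliminated when finitely many $\mathrm{LTL}$-definable objectives are given. This suggests that they might also be harmless when the preferences are not given.

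In this paper we show that they are not. There are four strict mixed operators, and we call three of the pairs that they form *critical*. Adding a critical pair, or just the non-strict $\forall\exists$ operator, makes satisfiability undecidable and rules out a recursive axiomatisation. This holds for one player and $\mathrm{LTL}$ operands, with no propositional quantifiers and no strategic modalities. It holds on the finite models with finitely many objectives which are the main setting of [Gue20], and also when either finiteness assumption is dropped.

We then prove that the list of critical pairs is complete for unrestricted models. Every set of strict mixed operators without a critical pair can be added with decidability preserved. Thus exactly eight of the sixteen sets give decidable logics on these models. The main difficulty is that a $\forall\exists$ comparison demands a witness for each of possibly continuum many plays, at every history, and transitivity makes the witnesses interact. We show that they can be supplied by a monadically definable rule. If only $\exists\forall$ operators are added, finite models suffice.

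To our knowledge, satisfiability for the mixed operators has not been studied in this setting. The closest techniques are discussed at the ends of Sections 3 and 4.

## 1 Preliminaries

**Concurrent Game Models** A CGM is a tuple $M=\langle W,w_I,\langle Act_i:i\in\Sigma\rangle,o,V\rangle$ of states, an initial state, actions for finitely many players, an outcome function and a valuation. It is *finite* if $W$ and all $Act_i$ are. The successors of a state $w$ are the states $o(w,\mathbf a)$. A *play* is an infinite sequence of successive states which starts at $w_I$, with positions numbered from $0$. A *history* is a nonempty finite prefix of a play, and $R^{\inf}_M(\mathbf v)$ is the set of the plays which extend history $\mathbf v$. A graph in which every vertex has a successor can be regarded as a CGM in which one player picks the successors.

**$\mathrm{CTL}^*$ with past** State formulas $\varphi$ and path formulas $\psi$ are given by
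$$\varphi::=\bot\mid p\mid\varphi\Rightarrow\varphi\mid\exists\psi\qquad\psi::=\varphi\mid\psi\Rightarrow\psi\mid\bigcirc\psi\mid(\psi\,\mathsf U\,\psi)\mid\ominus\psi\mid(\psi\,\mathsf S\,\psi).$$
State formulas are evaluated at histories and path formulas at positions of plays, in the usual way. A state formula is *satisfied* in $M$ if it holds at $w_I$. A model of a formula may interpret propositions which do not occur in the formula.

**Tilings** A *tiling system* $\mathcal D$ is a finite nonempty set $D$ with relations $C_0,C_1\subseteq D^2$. A *tiling* is a map $\tau:\mathbb N^2\to D$ such that $(\tau(i,j),\tau(i,j+1))\in C_0$ and $(\tau(i,j),\tau(i+1,j))\in C_1$ for all $i,j$. In the coordinates $t(k,l)=\tau(k,l-k)$, $k\le l$, this becomes
$$(t(k,l),\,t(k+\varepsilon,l+1))\in C_\varepsilon\quad\text{for }\varepsilon=0,1.\tag{1}$$
A tiling is *periodic* if it has some period $P\geq1$ in both coordinates. It is *$d_0$-recurring* if $\tau(0,j)=d_0$ for infinitely many $j$. The existence of a periodic tiling is recursively enumerable and undecidable [GK72]. The existence of a $d_0$-recurring tiling, given $\mathcal D$ and $d_0\in D$, is $\Sigma^1_1$-complete [Har85].

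**Monadic second-order logic (MSO)** The MSO theory of the tree $\omega^*$ with the prefix and lexicographic orders is decidable [Rab69]. If an MSO sentence holds for some labelling of the full $k$-ary tree, $k<\omega$, by a finite alphabet, then it holds for a *regular* labelling, that is, one with finitely many distinct subtrees [Rab72].

## 2 Mixed Preference Operators in Concurrent Game Models

An *extended* CGM has a strict partial order $<_i$ on plays for every player $i$. Two plays are *indiscernible*, $a\sim_i b$, if they have the same plays below them and the same plays above them. The classes of $\sim_i$ are the *objectives* of $i$. We write $a\lesssim_i b$ if $a<_i b$ or $a\sim_i b$. The player is omitted when there is only one.

**Definition 1.** Given a history $\mathbf v$, let $A$ and $B$ be the sets of the plays in $R^{\inf}_M(\mathbf v)$ which satisfy the path formulas $\psi_1$ and $\psi_2$, respectively, at position $|\mathbf v|$, one step after the end of $\mathbf v$. For $\rho\in\{<_i,>_i,\lesssim_i,\gtrsim_i\}$ and quantifiers $Q_1,Q_2$, put
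$$M,\mathbf v\models\psi_1\,\rho^{Q_1Q_2}\,\psi_2\quad\text{iff}\quad(Q_1a\in A)(Q_2b\in B)\ a\,\rho\,b.$$

The two operators of [Gue20] are $<_i^{\forall\forall}$, which is written $<_i$, and the negation of $<_i^{\exists\exists}$, which we write $\not\ll_i$. We denote by $\mathrm{CTL}^*_<(\mathcal O)$ the extension of $\mathrm{CTL}^*$ with past by these two operators and those from a set $\mathcal O$. The operators $\lesssim^{\forall\exists}$ and $\gtrsim^{\forall\exists}$ correspond to the Hoare and Smyth liftings of a preorder; see also [Hal97, vBGR09].

We consider three classes of extended CGMs, $\mathcal C_{\rm obj}\subseteq\mathcal C_{\rm fin}\subseteq\mathcal C_{\rm all}$:

- $\mathcal C_{\rm all}$ consists of all extended CGMs.
- $\mathcal C_{\rm fin}$ consists of the finite ones, with arbitrary orders.
- $\mathcal C_{\rm obj}$ consists of the finite ones in which every player has finitely many objectives, each of them $\mathrm{LTL}$-definable.

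**Example 2.** The three classes satisfy different formulas. The formula $\forall\Box(\exists\bigcirc p\wedge\exists\bigcirc\neg p\wedge(\neg p<p))$ holds in a two-state CGM with the lexicographic order. In any model, take a play on which $p$ is false from position $1$ on, and let $a_k$ leave it after position $k$ for a $p$-state. Then $a_0>a_1>\cdots$, so there are infinitely many objectives. Hence finite systems of objectives do not always suffice, contrary to a claim in [Gue20, Section 7]. We use no results from that section.

The formula $(\top<^{\forall\exists}\top)\wedge\forall\bigcirc(\top\not\ll\top)$ requires an infinite ascending chain of plays whose second states are pairwise distinct. It is satisfiable in $\mathcal C_{\rm all}$ but not in $\mathcal C_{\rm fin}$.

**Critical pairs** The *strict mixed* operators are $<^{\forall\exists}$, $>^{\forall\exists}$, $<^{\exists\forall}$ and $>^{\exists\forall}$. The *critical pairs* are
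$$\{<^{\forall\exists},<^{\exists\forall}\},\qquad\{<^{\forall\exists},>^{\forall\exists}\},\qquad\{>^{\forall\exists},>^{\exists\forall}\}.$$
They can be read off the transitivity axiom. The two $\forall\exists$ operators demand a witness above, or below, each play of a set. The negations of the two $\exists\forall$ operators demand a witness which is not above, or not below. Transitivity forbids the configuration $a<b$, $b<c$, $a\not<c$. The three pairs describe this configuration as seen from $a$, from $b$ and from $c$.

Reversing a player's order exchanges $<^{Q_1Q_2}$ with $>^{Q_1Q_2}$ and $\lesssim^{Q_1Q_2}$ with $\gtrsim^{Q_1Q_2}$. It swaps the operands of $<$ and $\not\ll$, and it preserves the three classes. We call this *duality*.

## 3 Encoding Tilings in $\mathrm{CTL}^*$ with Preference

We give three variants of one reduction, all with one player. Variant I uses $\{<^{\forall\exists},>^{\forall\exists}\}$, variant II uses $\{<^{\forall\exists},<^{\exists\forall}\}$, and variant III uses $\lesssim^{\forall\exists}$. Duality covers the remaining cases.

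The idea is to let a play $u_l$ branch off a main line at each time $l$. At every time $k\le l$, this play needs a witness among some marker plays which branch off at time $k$. The label of the witness is the tile $t(k,l)$. Consecutive plays $u_l$ are ordered in a zigzag, and transitivity then makes the witnesses respect (1).

**The formulas** We use propositions $m_s$, $r_s$ and $g_{s,d}$ for $s\in\mathbb Z_4$ and $d\in D$. Their indices $s$ are always read modulo $4$. Put $m=\bigvee_s m_s$ and $G_s=\bigvee_d g_{s,d}$. Let
$$\Phi_{\mathcal D}=m_0\wedge\forall\Box\Big(m\Rightarrow\bigwedge_{s\in\mathbb Z_4}(F^1_s\wedge F^2_s\wedge F^3_s\wedge F^4_s)\Big).$$
The first two conjuncts are the same in all variants:

- $F^1_s$ is $m_s\Rightarrow\exists\bigcirc m_{s+1}\wedge\exists\bigcirc r_s\wedge\forall\bigcirc\bigwedge_{s'\ne s}\neg(m_{s'+1}\vee r_{s'})$.
- $F^2_s$ is $r_s<\bigcirc r_{s+1}$ for even $s$, and $(\bigcirc r_{s+1})<r_s$ for odd $s$.

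The formula $F^3_s$ is given in the table below. The formula $F^4_s$ has one conjunct for each $\varepsilon\in\{0,1\}$ and each $(d,d')\notin C_\varepsilon$. Of the formulas $g_{s,d}$ and $\bigcirc^\varepsilon g_{s+1,d'}$, let $\alpha$ be the one whose first index is even and $\beta$ the other. The conjunct is given in the last column.

| Variant | $F^3_s$, $s$ odd | $F^3_s$, $s$ even | Conjunct of $F^4_s$ |
|---|---|---|---|
| I | $\Diamond r_s<^{\forall\exists}G_s$ | $\Diamond r_s>^{\forall\exists}G_s$ | $\alpha\not\ll\beta$ |
| II | $\Diamond r_s<^{\forall\exists}G_s$ | $\neg(\Diamond r_s<^{\exists\forall}G_s)$ | $\beta<\alpha$ |
| III | $\Diamond r_s\lesssim^{\forall\exists}G_s$ | $(\Diamond r_s\lesssim^{\forall\exists}G_s)\wedge(\Diamond r_s\not\ll G_s)$ | $\alpha\not\ll\beta$ |

Recurrence is expressed in all variants by
$$\Psi_{d_0}=\exists\bigcirc g_{1,d_0}\ \wedge\ (\Box m<g_{1,d_0})\ \wedge\ \forall\Box\big(m\Rightarrow\neg((m\,\mathsf U\,r_1)\not\ll\Box m)\big).$$

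**From models to tilings** Let $M\in\mathcal C_{\rm all}$ satisfy $\Phi_{\mathcal D}$. A *line* consists of histories $\mathbf v_0=w_I,\mathbf v_1,\ldots$, each extending the previous one by an $m$-state, together with plays $u_l\in R^{\inf}_M(\mathbf v_l)$ which satisfy $r_l$ at position $l+1$. By $F^1$, lines exist, and $\mathbf v_k\models m_k$ on every line.

Given a line, let $Y_{k,s,d}$ be the set of the plays in $R^{\inf}_M(\mathbf v_k)$ which satisfy $g_{s,d}$ at position $k+1$. For odd $l$, a play $y$ *fits* $u_l$ if $u_l\lesssim y$. For even $l$, it fits $u_l$ if $y\lesssim u_l$ in variants I and III, and if $u_l\not<y$ in variant II. A tile $d$ is *admissible* for $(k,l)$, $k\le l$, if some $y\in Y_{k,l,d}$ fits $u_l$.

**Lemma 3.** *Every pair $(k,l)$ with $k\le l$ has an admissible tile. Every choice of admissible tiles $t(k,l)$ satisfies (1).*

**Proof:** The play $u_l$ extends $\mathbf v_k$ and satisfies $\Diamond r_l$ at position $k+1$. Hence $F^3_l$ at $\mathbf v_k$ supplies a fitting play. In variant III with even $l$, it supplies a $y$ such that $u_l\lesssim y$ and $u_l\not<y$, so $y\sim u_l$.

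Let $d$ be admissible for $(k,l)$ and $d'$ for $(k+\varepsilon,l+1)$, and suppose that $(d,d')\notin C_\varepsilon$. Of $u_l$ and $u_{l+1}$, let $u$ be the one with even index and $u'$ the other. Let $y$ and $y'$ be their respective fitting plays. Both extend $\mathbf v_k$. At position $k+1$ they satisfy, respectively, the formulas $\alpha$ and $\beta$ of the conjunct of $F^4_l$ for $\varepsilon,d,d'$.

By $F^2_l$ at $\mathbf v_l$ we have $u<u'\lesssim y'$, so $u<y'$. In variants I and III, $y\lesssim u$ gives $y<y'$, which contradicts $\alpha\not\ll\beta$. In variant II, $\beta<\alpha$ gives $y'<y$. Then $u<y$, so $y$ does not fit $u$. $\dashv$

**Lemma 4.** *Let $M\in\mathcal C_{\rm all}$ satisfy $\Phi_{\mathcal D}$.*

1. *If $M$ has $\nu<\omega$ objectives, then $\mathcal D$ has a periodic tiling with period at most $2^{8\nu|D|}$.*
2. *If $M$ also satisfies $\Psi_{d_0}$, then $\mathcal D$ has a $d_0$-recurring tiling.*

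**Proof:** 1. Fix a line and a linear order on $D$, and let $t(k,l)$ be the least admissible tile. Let $\sigma_k$ list, for all $s$ and $d$, the objectives which meet $Y_{k,s,d}$. Let $\theta_l$ consist of $l\bmod4$ and the objective of $u_l$. Fitting is invariant under $\sim$, so $t(k,l)$ is a function of $\sigma_k$ and $\theta_l$.

Each of $\sigma_k$ and $\theta_l$ takes at most $N=2^{4\nu|D|}$ values. Choose $k_1<k_2\le N\le l_1<l_2\le2N$ such that $\sigma_{k_1}=\sigma_{k_2}$ and $\theta_{l_1}=\theta_{l_2}$. Then $t$ agrees on the opposite sides of $[k_1,k_2]\times[l_1,l_2]$. Repeating this rectangle gives a map $t':\mathbb Z^2\to D$ which satisfies (1). So $\tau(i,j)=t'(i,i+j)$ is a tiling with period $(k_2-k_1)(l_2-l_1)\le N^2$.

2. Fix a play $y$ which satisfies $g_{1,d_0}$ at position $1$. We build a line in stages. Suppose that $\mathbf v_0,\ldots,\mathbf v_k$ have been chosen. By $\Psi_{d_0}$, there are plays $u<z$ extending $\mathbf v_k$ which satisfy $m\,\mathsf U\,r_1$ and $\Box m$, respectively, at position $k+1$. Then $z$ satisfies $\Box m$ at position $1$, so $u<z<y$.

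For some $l\ge k$, the play $u$ satisfies $m$ up to position $l$ and $r_1$ at position $l+1$. By $F^1$, $l\equiv1\pmod4$. Continue the line along $u$ up to $\mathbf v_l$, put $u_l=u$, add one more $m$-state, and repeat. Choose the remaining plays of the line arbitrarily.

Now $y$ makes $d_0$ admissible for $(0,l)$ for infinitely many $l$. Choose $d_0$ at these pairs and apply Lemma 3. $\dashv$

**From tilings to models**

**Lemma 5.**

1. *If $\mathcal D$ has a periodic tiling, then $\Phi_{\mathcal D}$ is satisfiable in $\mathcal C_{\rm obj}$.*
2. *If $\mathcal D$ has a $d_0$-recurring tiling, then $\Phi_{\mathcal D}\wedge\Psi_{d_0}$ is satisfiable in $\mathcal C_{\rm fin}$.*

**Proof:** In case 1, let $P$ be a period divisible by $4$, put $Z=\mathbb Z_P$, regard $t$ as a map on $Z^2$, and let $d_0$ be any tile. In case 2, put $P=4$ and $Z=\mathbb N$. After shifting the tiling in its second coordinate, we may assume in case 2 that $t(0,l)=d_0$ for infinitely many $l\equiv1\pmod4$.

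*The CGM.* There are main states $w_h$, $h\in\mathbb Z_P$, with $w_0$ initial. The state $w_h$ satisfies $m_h$ and a fresh proposition which names it. Each of the propositions $r_s$ and $g_{s,d}$ holds at one further state of its own. There are also a waiting state, named by a fresh proposition, and a sink.

The successors of $w_h$ are $w_{h+1}$, the $r_h$-state and all the $g$-states. The $r$-states and the sink lead to the sink. The $g$-states and the waiting state lead to the waiting state and to the sink. Thus the plays are:

- the main play $z$;
- the plays $u_l$, which enter an $r$-state at position $l+1$;
- the plays $y^j_{k,s,d}$, which enter the $g_{s,d}$-state at position $k+1$ and then wait for $j\le\omega$ steps.

*The order.* For $k,l\in Z$, say that a triple $(k,s,d)$ *matches* $l$ if $l\equiv s\pmod4$, $t(k,l)$ is defined and $t(k,l)=d$. A triple is even or odd according to $s$. Triples $(k,s,d)$ and $(k+\varepsilon,s+1,d')$ *clash* if $(d,d')\notin C_\varepsilon$. We observe:

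$(*)$ Clashing triples do not match $l$ and $l'$ with $l'=l\pm1$.

Indeed, the residues modulo $4$ would force the second triple to match the successor of the number matched by the first. This contradicts (1).

Let $\Omega$ have elements $\mathsf z$, $\mathsf u_l$ and $\mathsf y_\gamma$, for $l\in Z$ and triples $\gamma$. Its order is generated by:

- $\mathsf u_l<\mathsf u_{l\pm1}$ for even $l$;
- $\mathsf u_l<\mathsf y_\gamma$ for odd $\gamma$ which match $l$;
- $\mathsf u_l<\mathsf z$ if $(0,1,d_0)$ matches $l$, and $\mathsf z<\mathsf y_{0,1,d_0}$;
- in variant I, $\mathsf y_\gamma<\mathsf u_l$ for even $\gamma$ which match $l$;
- in variant II, $\mathsf y_{\gamma'}<\mathsf y_\gamma$ for clashing odd $\gamma'$ and even $\gamma$.

There are no cycles, because all the generators ascend in the following list: even $\mathsf y$ (variant I), even $\mathsf u$, odd $\mathsf u$, $\mathsf z$, odd $\mathsf y$, even $\mathsf y$ (variant II). The element $\mathsf z$ adds no comparisons between other elements.

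Map $z$, $u_l$ and $y^j_{k,s,d}$ to $\mathsf z$, $\mathsf u_l$ and $\mathsf y_{k,s,d}$, reading $k$ and $l$ in $Z$. There is one exception. In variant III, if $s$ is even, $j<|Z|$ and $(k,s,d)$ matches $k+j$, then $y^j_{k,s,d}$ is mapped to $\mathsf u_{k+j}$. Order the plays as their images are ordered. Plays with the same image are indiscernible.

*Verification.* Consider the main history which ends at position $k$. The formulas $F^1$ and $F^2$ are immediate. The continuations which satisfy $\Diamond r_s$ at position $k+1$ are the $u_l$ with $l\ge k$ and $l\equiv s$. For such an $l$ let $\gamma=(k,s,t(k,l))$.

If $s$ is odd, then $u_l<y^0_\gamma$. If $s$ is even, we distinguish the variants.

- In variant I, $y^0_\gamma<u_l$.
- In variant II, $u_l<y^0_\gamma$ would require an odd triple which clashes with $\gamma$ and matches $l\pm1$. This is excluded by $(*)$.
- In variant III, $u_l\sim y^j_\gamma$ for the $j<|Z|$ such that $k+j=l$ in $Z$. Moreover, all the plays of even triples have minimal images, so $\Diamond r_s\not\ll G_s$ holds.

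This proves $F^3$. In variant II, $F^4$ holds by the definition of $\Omega$. In variants I and III, a play of an even triple is below a play of an odd triple only if the triples match some $l$ and $l\pm1$. So $F^4$ follows from $(*)$.

In case 2, $z$ is below all the plays $y^j_{0,1,d_0}$, and $u_l<z$ for infinitely many $l\equiv1$. This gives $\Psi_{d_0}$.

In case 1, $\Omega$ is finite. The image of a play depends only on its last main state, if any, the state after it, and its waiting time counted up to $P$. Hence the preimage of each element is $\mathrm{LTL}$-definable. The objectives are unions of these preimages. $\dashv$

**Theorem 6 (undecidability).** *Let $\mathcal O$ contain a critical pair, or $\lesssim^{\forall\exists}$, or $\gtrsim^{\forall\exists}$. The following hold for $\mathrm{CTL}^*_<(\mathcal O)$, already with one player and $\mathrm{LTL}$ operands.*

1. *Satisfiability in $\mathcal C_{\rm obj}$ is undecidable, and validity in $\mathcal C_{\rm obj}$ is not recursively enumerable. The same holds for the class of all models with finitely many objectives.*
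2. *There is no computable $f$ such that every $\varphi$ which is satisfiable in $\mathcal C_{\rm obj}$ has a model with at most $f(\varphi)$ objectives.*
3. *Satisfiability is $\Sigma^1_1$-hard both in $\mathcal C_{\rm fin}$ and in $\mathcal C_{\rm all}$.*

**Proof:** By duality it suffices to consider variants I–III. By Lemmas 4 and 5, $\Phi_{\mathcal D}$ is satisfiable in either class from item 1 iff $\mathcal D$ has a periodic tiling. The latter problem is recursively enumerable and undecidable, so its complement is not recursively enumerable. This proves item 1.

A function $f$ as in item 2 would bound the period by $2^{8|D|f(\Phi_{\mathcal D})}$ and make that problem decidable.

Finally, $\Phi_{\mathcal D}\wedge\Psi_{d_0}$ is satisfiable in either class from item 3 iff $\mathcal D$ has a $d_0$-recurring tiling. $\dashv$

Validity in $\mathrm{CTL}^*$ is decidable. Therefore none of these logics has a sound and complete recursive axiomatisation on any of the three classes, even relative to $\mathrm{CTL}^*$.

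**Related Work on Grids and Transitivity** Encoding grids by an order with periodically labelled elements is a familiar device in two-variable logic, cf. [Ott01]. Products of transitive modal logics are undecidable [GKWZ05], but there the modalities of the two dimensions can be nested. Our operands cannot mention the order at all. At a single history, each strict operator is a two-variable sentence about one transitive relation, and two-variable logic with one transitive relation has recently been shown decidable [TV26]. The reduction above relies on the same play being compared again at every history that it extends.

## 4 Reasoning with No Critical Pair

The maximal sets of strict mixed operators without a critical pair are
$$\mathcal O_A=\{<^{\forall\exists},>^{\exists\forall}\},\qquad\text{the dual of }\mathcal O_A,\qquad\mathcal O_B=\{<^{\exists\forall},>^{\exists\forall}\}.$$
By duality it suffices to treat $\mathcal O_A$ and $\mathcal O_B$, which we call *case A* and *case B*. We show that a satisfiable formula has a tree model whose order is MSO-definable from a finite labelling. We first assume one player.

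**Types** Fix a state formula $\varphi$, and let $\Lambda$ be the set of its state subformulas. We regard its path subformulas as linear-time formulas with atoms from $\Lambda$. Let $\Pi$ consist of these formulas and of $\bigcirc\psi$ for every operand $\psi$ of a preference operator in $\varphi$. The *type* of a play at a position is the set of the members of $\Pi$ which hold there. Induction on the members of $\Pi$ gives:

(T) If two plays agree up to position $k$ and have the same type at $k$, then they have the same types at all earlier positions.

**Frames** We work on the tree $\omega^*$. The child $nj$ of a node $n$ is *later* than $ni$ if $j>i$. We write $x_n$ for the branch $n0^\omega$. Every node $n$ carries finitely many formal objects, its *points*:
$$\mathsf{inf}^\pm_X(n),\qquad\mathsf{sup}^\pm_X(n),\qquad\mathsf{own}^\pm(n),\qquad\mathsf{mid}_{X,Y}(n).$$
Here $X$ and $Y$ range over sets of types, and $\pm$ over the two signs.

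A *frame* labels every node $n$ with a set $\lambda(n)\subseteq\Lambda$ and a set of directed edges among the points at $n$ and at its parent. The labels $\lambda$ determine a type for every branch at each of its nodes.

The *vertices* of a frame are the points, together with $x^-$ and $x^+$ for every branch $x$. A vertex is *inside* $n$ if it is a point at $n$ or at a descendant of $n$, or if it belongs to a branch through $n$. The *basic edges* are:

- (E1) the edges listed in the labels;
- (E2) $\mathsf{inf}^\pm_X(n)\to x^\pm\to\mathsf{sup}^\pm_X(n)$, if $x$ passes through $n$ and its type at $n$ is in $X$;
- (E3) $\mathsf{own}^\pm(n)\to x_n^\pm\to\mathsf{own}^\pm(n)$;
- (E4) $x^-\to x^+$.

In (E2) and (E3) the sign is the same throughout. We write $p\sqsubseteq q$ if a path of basic edges, possibly empty, leads from $p$ to $q$.

In case A we add further edges, which supply the witnesses for $<^{\forall\exists}$.

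**Definition 7.** Let $d$ and $c$ be children of $n$, with $c$ later than $d$. Let $x$ be a branch through $d$, and let $e=\mathsf{own}^-(c)$. In case A, there is a *jump* $x^+\to e$ if the following hold.

- (J1) For every point $p$ at $n$, $p\sqsubseteq x^+$ implies $p\sqsubseteq e$.
- (J2) For every point $p$ inside $d$ and every point $q$ at the parent of the node of $p$, $p\sqsubseteq x^+$ and $e\sqsubseteq q$ imply $p\sqsubseteq q$.
- (J3) $e\not\sqsubseteq x^+$.

In case B there are no jumps. A vertex *reaches* another if a path of basic edges and jumps leads from the first to the second. For branches, $x\prec y$ means that $x^+$ reaches $y^-$.

The relation $\prec$ is transitive by (E4). A frame is *good* if $\prec$ is irreflexive, $\varphi$ is in the label of the root, and the labels $\lambda$ obey the semantic clauses for all the members of $\Lambda$, with branches as plays and $\prec$ as preference.

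**Lemma 8.** *If a good frame exists, then $\varphi$ is satisfiable in $\mathcal C_{\rm all}$. The existence of a good frame is expressible by an MSO sentence about $\omega^*$ which can be computed from $\varphi$.*

**Proof:** Regard the tree as a CGM, with the valuation given by $\lambda$ and the order $\prec$. By induction on $\Lambda$, the labels agree with truth. This proves the first claim.

A labelling is a finite tuple of sets of nodes, and so is a set of points. A branch is a set of nodes, and its types are definable from $\lambda$. No edge joins vertices of two different branches. Hence a path between points splits into steps, each of which is a single edge or passes through the vertices of a single branch. The relation of making one such step is MSO-definable, and therefore so is its reflexive and transitive closure. Adding the possible first and last edges at branch vertices defines $\sqsubseteq$ on all vertices.

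Definition 7 is then an MSO definition of the jumps, and the same argument defines $\prec$. The semantic clauses quantify only over nodes and branches. $\dashv$

**The frame of a model** Let $M\in\mathcal C_{\rm all}$ satisfy $\varphi$. We construct a good frame.

Replace every play $a$ of $M$ by two elements $a^-<a^+$, and put $a^\pm<b^\pm$, for all choices of signs, whenever $a<b$. For an element $\xi$ of this partial order, let $[\xi]$ be the family of the upward closed sets which contain $\xi$. For any sets $E$ and $E'$ of elements,
$$\bigcap_{\xi\in E}[\xi]\subseteq\bigcup_{\eta\in E'}[\eta]\quad\text{iff}\quad\xi\le\eta\text{ for some }\xi\in E,\ \eta\in E'.\tag{2}$$
The empty intersection is the family of all upward closed sets. For the implication from left to right, consider the upward closure of $E$. In particular, $[a^+]\subseteq[b^-]$ iff $a<b$.

We assign a play $\pi_n$ of $M$ to every node $n$, starting with any play at the root. Given $\pi_n$, let $\mathbf h_n$ be its prefix which ends at position $|n|$. Let $S_n(X)$ be the set of the plays in $R^{\inf}_M(\mathbf h_n)$ whose type at position $|n|$ is in $X$. The points at $n$ receive the *values*
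$$\|\mathsf{inf}^\pm_X(n)\|=\bigcap_{a\in S_n(X)}[a^\pm],\qquad\|\mathsf{sup}^\pm_X(n)\|=\bigcup_{a\in S_n(X)}[a^\pm],\qquad\|\mathsf{own}^\pm(n)\|=[\pi_n^\pm].$$
If there are $a\in S_n(X)$ and $b\in S_n(Y)$ with $a<b$, we choose such a pair and put $\|\mathsf{mid}_{X,Y}(n)\|=[a^+]$. Otherwise this value is empty.

The *profile* at $n$ of a play $a\in R^{\inf}_M(\mathbf h_n)$ consists of its type at position $|n|$ and the list of all inclusions, in either direction, between $[a^-]$ or $[a^+]$ and the values of the points at $n$. The number of profiles is bounded in terms of $\varphi$.

Put $\pi_{n0}=\pi_n$. Choose $\pi_{n1},\pi_{n2},\ldots\in R^{\inf}_M(\mathbf h_n)$ so that every profile which occurs at $n$ is taken infinitely often. A child $c$ of $n$ *represents* $a$ if $\pi_c$ and $a$ have the same profile at $n$.

Let $\lambda(n)$ consist of the members of $\Lambda$ which hold at $\mathbf h_n$. For points $p$ and $q$ at equal or adjacent nodes, list the edge $p\to q$ iff $\|p\|\subseteq\|q\|$. This completes the frame.

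The histories $\mathbf h_n$ along a branch $x$ converge to a play $\hat x$ of $M$, which has the same types as $x$. In particular, $\hat x_n=\pi_n$. Put $\|x^\pm\|=[\hat x^\pm]$. Every basic edge respects inclusion of values, so
$$p\sqsubseteq q\ \text{ implies }\ \|p\|\subseteq\|q\|,\tag{3}$$
and the converse holds for points at equal or adjacent nodes. Consequently, if a child $c$ of $n$ represents $a$, then for every point $r$ at $n$,
$$x_c^\pm\sqsubseteq r\ \text{ iff }\ [a^\pm]\subseteq\|r\|,\qquad r\sqsubseteq x_c^\pm\ \text{ iff }\ \|r\|\subseteq[a^\pm].\tag{4}$$
The next four lemmas are about this frame.

**Lemma 9 (separation).** *Let $c$ be a child of $n$. Suppose that $p\sqsubseteq q$ and that exactly one of $p$ and $q$ is inside $c$. Then $p\sqsubseteq r\sqsubseteq q$ for some point $r$ at $n$, and also for some point $r$ at $c$.*

**Proof:** Some edge of the path has exactly one end inside $c$. If it is of the form (E1), its ends are at $n$ and $c$. Otherwise it joins a vertex of a branch $x$ through $c$ to a point at a proper ancestor $n_0$ of $c$. Let $n_0,\ldots,n_k=c$ be the nodes of $x$ from $n_0$ to $c$, and let $t_j$ be the type of $x$ at $n_j$.

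For an edge (E2) with the set $X$, (T) gives
$$S_{n_0}(X)\supseteq S_{n_1}(\{t_1\})\supseteq\cdots\supseteq S_{n_k}(\{t_k\}).$$
So the edge can be replaced by a path through the points $\mathsf{inf}^\pm_{\{t_j\}}(n_j)$, or through the points $\mathsf{sup}^\pm_{\{t_j\}}(n_j)$, $1\le j\le k$. For an edge (E3), all the plays $\pi_{n_j}$ coincide, and it can be replaced by a path through the points $\mathsf{own}^\pm(n_j)$. In each case the new path visits points at $n$ and at $c$. $\dashv$

**Lemma 10 (existence of jumps).** *In case A, let $x$ pass through a child $d$ of $n$, and let $\hat x<b$ with $b\in R^{\inf}_M(\mathbf h_n)$. If $c$ is a later child of $n$ which represents $b$, then $x^+\to\mathsf{own}^-(c)$ is a jump.*

**Proof:** Put $e=\mathsf{own}^-(c)$. If $p$ is at $n$ and $p\sqsubseteq x^+$, then $\|p\|\subseteq[\hat x^+]\subseteq[b^-]$. By (4), $p\sqsubseteq e$. This is (J1).

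Suppose that $e\sqsubseteq q$ and $q$ is not inside $c$. Lemma 9 gives a point $r$ at $n$ with $e\sqsubseteq r\sqsubseteq q$. By (4) and (3), $[b^-]\subseteq\|r\|\subseteq\|q\|$.

For $p$ and $q$ as in (J2), this yields $\|p\|\subseteq[\hat x^+]\subseteq[b^-]\subseteq\|q\|$. Their nodes are adjacent, so $p\sqsubseteq q$. For $q=x^+$ it would yield $b^-\le\hat x^+$, which contradicts $\hat x<b$. This is (J3). $\dashv$

Jumps need not respect values, since $\pi_c$ need not be above $\hat x$ in $M$. The next lemma is the central step. It shows that, in the directions which matter, jumps create no new connections.

**Lemma 11 (removal of jumps).** *Let $p$ be a point at a child $c_0$ of $n_0$. Let $q$ be a vertex which is inside $n_0$ and is not inside any child of $n_0$ later than $c_0$. If $p$ reaches $q$, then $p\sqsubseteq q$. The same holds for a point $p$ at the root and any vertex $q$.*

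**Proof:** We use induction on the number of jumps in the path, for all $p$ and $q$ simultaneously. Let $x^+\to e$ be the first jump, with $n$, $d$ and $c$ as in Definition 7. Then $p\sqsubseteq x^+$, and $e$ reaches $q$ with fewer jumps.

Suppose that $p$ is not inside $d$. This includes the case of the root. Lemma 9 gives a point $r$ at $n$ with $p\sqsubseteq r\sqsubseteq x^+$. By (J1), $p\sqsubseteq e$. So $p$ reaches $q$ with fewer jumps, and the induction hypothesis applies.

Now suppose that $p$ is inside $d$. Then either $c_0=d$ and $n_0=n$, or $n_0$ is $d$ or a descendant of $d$. In both cases $q$ is inside $n$, and is inside neither $c$ nor a later child of $n$. The induction hypothesis for $e$ and $q$ gives $e\sqsubseteq q$.

If $n_0=n$, then $e$ is inside $c$ and $q$ is not. Otherwise $q$ is inside $n_0$ and $e$ is not. In both cases Lemma 9 gives a point $q'$ at $n_0$ with $e\sqsubseteq q'\sqsubseteq q$. By (J2), $p\sqsubseteq q'$. Hence $p\sqsubseteq q$. $\dashv$

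In particular, Lemma 11 applies when $q$ is a point at the node of $p$ or at its parent.

**Lemma 12.** *The frame is good.*

**Proof:** *Irreflexivity.* If $x\prec x$, then a closed path contains the edge $x^-\to x^+$. If this path has no jumps, then (3) gives $\hat x<\hat x$. If it has a jump $y^+\to e$, then $e$ reaches $y^+$. The branch $y$ passes through an earlier sibling of the node of $e$. So Lemma 11 gives $e\sqsubseteq y^+$, contrary to (J3).

*The clauses of $\mathrm{CTL}^*$.* The label of the root contains $\varphi$, and the propositional clauses hold. The branches through $n$ have the same types at $n$ as the plays in $R^{\inf}_M(\mathbf h_n)$ have at position $|n|$: use $\hat x$ in one direction, and $x_c$ for a representing child $c$ in the other. This gives the clause for $\exists\psi$.

*The clauses for preference.* Fix a node $n$ and operands $\psi_1,\psi_2$. Let $X$ and $Y$ be the sets of the types which contain $\bigcirc\psi_1$ and $\bigcirc\psi_2$, respectively. Put $A=S_n(X)$ and $B=S_n(Y)$. Let $A'$ and $B'$ be the sets of the branches $x$ through $n$ with $\hat x\in A$ and $\hat x\in B$, respectively. We must show that each available comparison holds of $(A,B,<)$ iff it holds of $(A',B',\prec)$.

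Abbreviate
$$\underline A=\mathsf{inf}^+_X(n),\quad\overline A=\mathsf{sup}^+_X(n),\quad\underline B=\mathsf{inf}^-_Y(n),\quad\overline B=\mathsf{sup}^-_Y(n).$$
Thus $\underline A\sqsubseteq x^+\sqsubseteq\overline A$ for $x\in A'$, and $\underline B\sqsubseteq y^-\sqsubseteq\overline B$ for $y\in B'$. We first show:

$(**)$ If $y\in B'$, $a\in A$ and $a\not<\hat y$, then $x\not\prec y$ for some $x\in A'$.

Let $c$ represent $a$ and be later than the child of $n$ on $y$. Then $x_c\in A'$. If $x_c\prec y$, Lemma 11 gives $\mathsf{own}^+(c)\sqsubseteq y^-$. By Lemma 9, $x_c^+\sqsubseteq r\sqsubseteq y^-$ for some point $r$ at $n$. Then $[a^+]\subseteq\|r\|\subseteq[\hat y^-]$, so $a<\hat y$. This contradiction proves $(**)$.

There are five comparisons to check.

1. *All of $A$ is below all of $B$.* If this holds in $M$, then $\overline A\sqsubseteq\underline B$. So $x\prec y$ for all $x\in A'$ and $y\in B'$.

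   If it fails, then $\|\overline A\|\not\subseteq[b^-]$ for some $b\in B$. Let $c$ represent $b$. Then $\|\overline A\|\not\subseteq[\pi_c^-]$, so $a\not<\pi_c$ for some $a\in A$. Apply $(**)$ to $y=x_c$.

2. *Some member of $A$ is below some member of $B$.* If this holds in $M$, let $c$ and $c'$ represent the two plays chosen for $\mathsf{mid}_{X,Y}(n)$. By (4), $x_c^+\sqsubseteq\mathsf{mid}_{X,Y}(n)\sqsubseteq x_{c'}^-$.

   Conversely, if $x\prec y$ with $x\in A'$ and $y\in B'$, then $\underline A$ reaches $\overline B$. Lemma 11 and (3) give $\|\underline A\|\subseteq\|\overline B\|$. By (2), $a<b$ for some $a\in A$ and $b\in B$.

3. *Some member of $B$ is above all of $A$.* If $b$ is such a play and $c$ represents it, then $\overline A\sqsubseteq x_c^-$ by (4). So $x_c\in B'$ is above all of $A'$. If there is no such play, then $(**)$ applies to every $y\in B'$.

4. *Some member of $A$ is below all of $B$, in case B.* If $a$ is such a play and $c$ represents it, then $x_c^+\sqsubseteq\underline B$ by (4). So $x_c\in A'$ is below all of $B'$.

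   Otherwise, given $x\in A'$, choose $b\in B$ with $\hat x\not<b$, and a child $c$ which represents $b$ and is not on $x$. There are no jumps, so $x\prec x_c$ would give $x^+\sqsubseteq r\sqsubseteq x_c^-$ for some $r$ at $n$, by Lemma 9. Then (3) and (4) would give $\hat x<b$. Hence $x\not\prec x_c$.

5. *Every member of $A$ is below some member of $B$, in case A.* Suppose that this holds in $M$, and let $x\in A'$. Choose $b\in B$ with $\hat x<b$, and a child $c$ which represents $b$ and is later than the child on $x$. By Lemma 10, $x\prec x_c\in B'$.

   If it fails, then $[a^+]\not\subseteq\|\overline B\|$ for some $a\in A$, by (2). Let $c$ represent $a$. If $x_c\prec y$ for some $y\in B'$, then $\mathsf{own}^+(c)$ reaches $\overline B$. Lemma 11 gives $x_c^+\sqsubseteq\overline B$, contrary to (4).

The operators $<$, $\not\ll$, $>^{\exists\forall}$, $<^{\exists\forall}$ and $<^{\forall\exists}$ are covered by items 1 to 5, respectively. $\dashv$

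**Theorem 13 (decidability).** *Consider formulas with $<_i$, $\not\ll_i$ and strict mixed operators, in which the operators used for any one player include no critical pair. The operands may be arbitrary path formulas.*

1. *Satisfiability of such formulas in $\mathcal C_{\rm all}$ is decidable.*
2. *If such a formula has no $\forall\exists$ operators and is satisfiable in $\mathcal C_{\rm all}$, then it is satisfiable in $\mathcal C_{\rm fin}$.*

**Proof:** For one player, Lemmas 8 and 12 reduce satisfiability to the truth of an MSO sentence about $\omega^*$. This is decidable [Rab69].

For several players, apply duality to each player separately. Give each player its own points, edges and relation $\prec$, according to its own case. Let a profile record the inclusions for all the players. The tree and the plays $\pi_n$ are shared, and Lemmas 9–12 apply to each player unchanged. This proves item 1.

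For item 2, all the players are in case B. Lemma 11 is then trivial, and $(**)$ needs only that $c$ is not on $y$. So it suffices to represent every profile by two children, and the construction gives a good frame on a $k$-ary tree for some finite $k$. By [Rab72] there is a regular good frame on this tree.

Identify two nodes if they have the same labelled subtree and the same last letter. The result is a finite CGM whose histories and plays correspond bijectively to the nodes and branches of the frame. Transfer the orders along this bijection. $\dashv$

Theorems 6 and 13 combine as follows.

**Theorem 14 (dichotomy).** *Let $\mathcal O$ be a set of strict mixed operators. Satisfiability of $\mathrm{CTL}^*_<(\mathcal O)$ in $\mathcal C_{\rm all}$ is decidable if $\mathcal O$ contains no critical pair, and is $\Sigma^1_1$-hard otherwise.*

**Related Work on Orders and Tree Labellings** Recording the order between values at adjacent nodes, and checking the result by MSO or by automata, is the established method for $\mathrm{CTL}^*$ with constraints [CKL13, DQ23]. Constraints on suprema and infima appear in [TZ21]. Our profiles and their repeated representatives are akin to the splices and witness-saturated models of [ST18], where witnesses that are comparable to a given element are distinguished from those that are not. In the constraint logics, each node carries finitely many values. Here the ordered objects are the branches, and each needs witnesses at all of its nodes. Definition 7 and Lemma 11 address this difference.

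## Concluding Remarks

We have shown that the decidability and axiomatisability announced in [Gue20] do not extend to the whole family of operators mentioned there. One non-strict operator, or one critical pair, destroys both on each of the three classes of models. In particular, the elimination of the mixed operators in [Gue25] depends on the objectives being given, and not merely on their being finitely many.

The classification of the strict operators is complete for $\mathcal C_{\rm all}$. For $\mathcal C_{\rm fin}$ our results settle twelve of the sixteen sets. The remaining ones are $\{<^{\forall\exists}\}$, $\mathcal O_A$ and their duals, for which Example 2 shows that finite models do not suffice. For $\mathcal C_{\rm obj}$ we have proved only the negative half. We have not determined the complexity of the decidable cases, or classified the other non-strict operators.
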